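# Exact Computing of the Joint Type with Separate Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $L$ encoders observes one component of a finite i.i.d. source. A decoder without side information must output the joint type exactly, with vanishing error probability. Under a separation condition, the cut-set bound for this problem is the omniscience region, that is, the Slepian–Wolf region with its sum-rate constraint deleted. We prove that this bound is the rate region for every quasi-uniform source whose secret key capacity is at most an explicit swap exponent. This settles the game in which $L\ge3$ players draw from a deck of $q\ge 2L$ cards. For an arbitrary source, we achieve every point of the bound above an explicit sum rate. With feedback of vanishing rate, we achieve the whole bound for all quasi-uniform sources, and for all two-terminal sources whose maximal correlation is small relative to their largest likelihood ratio. The general problem without feedback remains open.

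## I. Introduction

We consider several encoders that describe correlated sequences separately to a decoder. The decoder wants their joint type, or a sum determined by it, such as a Hamming distance. Slepian–Wolf (SW) coding [1] is sufficient, and the question is which smaller rates are also sufficient.

The case where the decoder observes one of two sequences is well understood. Ahlswede and Csiszár [2] proved that, for positive sources, the joint type then costs as much as the unknown sequence. Kuzuoka and Watanabe [3] determined the optimal rate for every support and for the type of every symbol-wise function. They left the case of separate encoders open and named the sum rate as the difficulty.

Less is known in that case. Two-valued functions often require the whole SW region [2], and conditions under which SW coding is optimal are studied in [4], [5]. For doubly symmetric binary sources, the Körner–Marton code [6] together with the marginal types gives the joint type with no sum-rate constraint; see [7] for an application to estimation. That code relies on additive symmetry. Without it, even the binary modulo-sum region is not known in general [8].

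### A. Contributions

We treat sums $\sum_i f(X_i)$ with values in an abelian group. Our outer bound assumes that $f$ is *separating* (Definition 3), and our inner bounds hold for every $f$.

- For every source, the omniscience region is achievable above an explicit sum rate (Theorem 1).
- For quasi-uniform sources satisfying one single-letter inequality, the rate region equals the omniscience region (Theorem 2). The saving over the SW sum rate is then exactly the secret key capacity of Csiszár and Narayan [9].
- With $o(n)$ bits of feedback, the same equality holds for all quasi-uniform sources. It also holds for a class of two-terminal sources that has nonempty interior and requires no symmetry (Theorem 3).

As an illustration, take the card game of [10], [3] with three players and six cards. Describing every deal requires $\log120\approx6.91$ bits per round. Reporting exactly how often each deal occurred requires $\frac32\log20\approx6.48$ bits per round, and no smaller sum rate is possible.

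The code builds on two known ideas. The first is that unordered data are cheaper to describe than ordered data [11]. The second is that correlated shuffled tables can be realigned. Cullina, Mittal and Kiyavash [12] found the threshold for exact alignment of two tables, and our swap exponent is defined from their cycle mutual information. Almost exact alignment is treated in [13]. For several Gaussian tables, Wang and Hu [14] relate almost exact alignment to shared information, and exact alignment to swap and Rényi conditions. Our converse adapts that of [3], using the auxiliary variables of [15], [16] to allow feedback.

### B. Organization of Paper

Section II gives the model and Section III describes the code informally. Sections IV and V treat coding without and with feedback. Section VI states what remains open. Three lemmas are proved in the appendices.

### C. Notation

Let $\mathcal L=\{1,\dots,L\}$ with $L\ge2$. A *cut* is a nonempty proper subset of $\mathcal L$. The source $X=(X_1,\dots,X_L)$ has law $P$ and support $\mathcal S$ in a finite product alphabet $\mathcal X$. The subvector $X_A$ has law $P_A$, support $\mathcal S_A$ and entropy $H_A$. We write $H=H_{\mathcal L}$ and $R_A=\sum_{k\in A}R_k$.

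The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $\log$ has base 2. "With high probability" means with probability tending to one as $n\to\infty$.

## II. Problem Formulation

Let $f$ map $\mathcal X$ into an abelian group, and let $f_n(x^n)=\sum_{i=1}^n f(x_i)$. If $f(x)$ is the unit vector in $\mathbb Z^{\mathcal X}$ indexed by $x$, then $f_n$ is $n$ times the joint type. Every other $f_n$ is a function of this one.

**Definition 1.** Encoder $k$ maps $X_k^n$ to a string of fixed length, and the decoder maps the $L$ strings to an output. A tuple $R$ is achievable if there are codes with lengths at most $nR_k+o(n)$ whose output equals $f_n(X^n)$ with high probability. The closure of the set of achievable tuples is $\mathcal R(f)$.

**Definition 2 (Vanishing Feedback).** A feedback code has several rounds. In each round, every encoder sends a fixed-length string depending on its source and on earlier feedback. The decoder then broadcasts a fixed-length string depending on what it has received. Rates count all bits sent by the encoders, and the total feedback must be $o(n)$ bits. The resulting closed region is $\mathcal R_{\rm fb}(f)$.

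**Definition 3 (Separating Function).** The function $f$ is separating if the following holds for every cut $A$ and all distinct $a,a'\in\mathcal S_A$. There are $b,b'\in\mathcal S_{A^c}$ with $\{a,a'\}\times\{b,b'\}\subseteq\mathcal S$ and
$$f(a,b)-f(a,b')\ne f(a',b)-f(a',b').$$

For types of symbol-wise functions, this says that $a,a'$ lie on an unbalanced four-point loop in the sense of [3]. The joint type is separating whenever, across each cut, any two values have two common continuations. In particular, it is separating for positive sources whose alphabets have size at least two.

The *omniscience region* and the *secret key capacity* [9] are
$$\mathcal R_{\rm CO}=\{R:\ R_A\ge H-H_{A^c}\text{ for every cut }A\},\qquad C=H-\min_{R\in\mathcal R_{\rm CO}}R_{\mathcal L}.$$
The SW region is $\mathcal R_{\rm CO}\cap\{R_{\mathcal L}\ge H\}$.

Let $R\in\mathcal R_{\rm CO}$ and $\sigma=H-R_{\mathcal L}$. For a cut $E$, the constraint for $E^c$ reads $H_E\ge R_E+\sigma$. This also holds, with equality, for $E=\mathcal L$. Hence every partition $\mathcal P$ of a nonempty set $B\subseteq\mathcal L$ satisfies
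$$\sum_{E\in\mathcal P}H_E\ \ge\ R_B+|\mathcal P|\,\sigma. \tag{1}$$

## III. Motivating Idea

Cut the data into $m$ rows of $\ell$ samples each, so that each encoder holds one entry of every row. Suppose that each encoder describes only the multiset of its entries. If the decoder can reassemble the rows, it obtains the joint type without learning the order of the rows. That order is worth $\log m!$ bits, which is about $n\sigma$ when $m\approx2^{\ell\sigma}$.

The difficulty is exactness. Rows have length only $O(\log n)$, so many wrong combinations of entries look like genuine rows, and a single mistake can change the type. In [3], a small fraction of errors is removed by hashing the correct sequence. Here no encoder knows the correct matching, so no encoder can hash it.

We use the fact that a wrong reassembly must *close up*: every entry displaced by a wrong row must belong to another wrong row. A large closed configuration contains a long chain of plausible wrong rows, which is unlikely. A small one is controlled by an operator inequality that reduces it to a swap between two rows. With feedback, the decoder can instead ask about the few doubtful entries.

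## IV. Results without Feedback

### A. Two Exponents

For a cut $A$, let $Z_A$ be the matrix with entries $Z_A(x_A,x_{A^c})=\sqrt{P(x)}$. Define the *swap exponent*
$$\Gamma=-\frac12\log\max_A\operatorname{tr}\big[(Z_AZ_A^{\mathsf T})^2\big]$$
and the *chain exponent*
$$K=\min_Q\max\Big\{D(Q\|P),\ \min_{A,\mathcal P}\frac1{|\mathcal P|}D\Big(Q\,\Big\|\,Q_A\times\prod_{E\in\mathcal P}P_E\Big)\Big\}.$$
Here $Q$ ranges over distributions on $\mathcal X$, $A$ over cuts, and $\mathcal P$ over partitions of $A^c$.

**Definition 4 ([17]).** A source is *quasi-uniform* if $P_A$ is uniform on $\mathcal S_A$ for every nonempty $A\subseteq\mathcal L$.

**Proposition 1.** For a quasi-uniform source:

1. $K\ge C$.
2. If $(a,b)$ and $(a',b')$ are independent copies of $(X_A,X_{A^c})$, then $\operatorname{tr}[(Z_AZ_A^{\mathsf T})^2]$ is the probability that both $(a,b')$ and $(a',b)$ lie in $\mathcal S$.
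3. $\Gamma\ge\frac12\min_A I(X_A\wedge X_{A^c})$.

*Proof.* If $D(Q\|P)$ is finite, then $Q$ is supported in $\mathcal S$. Every point of $\mathcal S_A$ has exactly $2^{H-H_A}$ continuations in $\mathcal S$. Thus
$$D\Big(Q\,\Big\|\,Q_A\times\prod_EP_E\Big)=\sum_EH_E-H_Q(X_{A^c}|X_A)\ge\sum_EH_E+H_A-H\ge|\mathcal P|C.$$
The last step is (1) for the partition $\mathcal P\cup\{A\}$ and a tuple of minimum sum. This proves the first claim.

The second claim follows by expanding the trace. For the third, the probability that $(a,b')\in\mathcal S$ is $2^{-I(X_A\wedge X_{A^c})}$. ∎

### B. Coding Theorems

Put
$$\sigma^*=\max\Big\{\frac{\Gamma}{L-1},\ \min\{K,\Gamma\}\Big\}.$$

**Theorem 1.** For every source and every $f$,
$$\mathcal R_{\rm CO}\cap\{R_{\mathcal L}\ge H-\sigma^*\}\subseteq\mathcal R(f).$$
If $f$ is separating, then $\mathcal R(f)\subseteq\mathcal R_{\rm fb}(f)\subseteq\mathcal R_{\rm CO}$.

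**Theorem 2.** Let the source be quasi-uniform with $C\le\Gamma$, and let $f$ be separating. Then
$$\mathcal R(f)=\mathcal R_{\rm CO}.$$
In particular, the optimal sum rate is $H-C$.

Theorem 2 follows from Theorem 1, because Proposition 1 gives $\sigma^*\ge C$. We give examples before proving Theorem 1.

**Example 1 (Card Game).** In each round, $L\ge3$ players draw one card each, without replacement, from $q\ge2L$ cards. The rate region for the joint type is
$$R_A\ge\log\frac{(q-L+|A|)!}{(q-L)!}\qquad\text{for every cut }A,$$
and the optimal sum rate is
$$\frac L{L-1}\log\frac{(q-1)!}{(q-L)!}.$$

To verify this, note first that the source is quasi-uniform. Consider a cut with sides of sizes $r$ and $t$. Two hands of size $r$ leave at least $2t$ unused cards, so the joint type is separating.

It remains to show $C\le\Gamma$. Apply (1) to the partition into singletons, and pair the factors indexed by $i$ and $L-i$:
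$$2^{-2C}\ge\prod_{i=1}^{L-1}\Big(1-\frac iq\Big)^{2/(L-1)}\ge1-\frac Lq.$$

Next we bound the probability in Proposition 1. By symmetry assume $r\le t$, so $t\ge2$. Put $u=q-L\ge L$. The hand $b'$ avoids $a$ with probability
$$\frac{u+1}q\prod_{i=1}^{t-1}\frac{q-r-i+1}{q-i}\le\frac{u+1}q.$$
Given this event, the expected number of cards of $b$ outside $b'$ is $tu/(u+t)$. So the first card of $a'$ lies in $b$ with conditional probability
$$\frac{tu}{(u+t)(u+r)}\ge\frac1{u+1}.$$
For $t\ge3$, this inequality follows from $(u+t)(u+r)\le9u^2/4$. For $(r,t)=(1,2)$ and $(2,2)$, it follows from $u\ge3$ and $u\ge4$, respectively. Therefore $2^{-2\Gamma}\le u/q\le2^{-2C}$, and Theorem 2 applies.

**Example 2.** Let $P$ be uniform on a set $\mathcal S\subseteq\{1,\dots,q\}^3$ that meets every axis-parallel line in exactly $d$ points. This source is quasi-uniform, and (1) and Proposition 1 give $C\le\frac12\log(q/d)\le\Gamma$. For every separating $f$, the region is
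$$R_k\ge\log d,\qquad R_j+R_k\ge\log(qd)\quad(j\ne k).$$
No algebraic structure on $\mathcal S$ is needed.

**Example 3.** Let $L=3$, let $f$ be separating, and suppose that
$$I(X_1\wedge X_2)\le\min\{\sigma^*,\ I(X_1X_2\wedge X_3)\}.$$
Then Theorem 1 achieves
$$\big(H(X_1|X_2),\ H(X_2|X_1),\ H(X_3|X_1X_2)\big).$$
The constraints for $\{1,3\}$, $\{2,3\}$ and $\{3\}$ are tight there. So this is an extreme point of $\mathcal R(f)$, and its sum is $I(X_1\wedge X_2)$ below the SW sum rate. The hypothesis holds on an open set of positive sources, for instance near two independent fair bits and a noisy version of their parity.

**Remark 1.** The exponent $K$ is lower semicontinuous in $P$, while $\Gamma$ and $C$ are continuous. Hence the sum-rate gap in Theorem 1 tends to zero as an arbitrary source approaches one covered by Theorem 2.

### C. Proof of Theorem 1

*Converse part.* Consider feedback codes with error probability $\varepsilon_n\to0$. We may assume that the output $\hat F$ lies in the range of $f_n$, which has at most $(n+1)^{|\mathcal X|}$ elements.

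Fix a cut $A$, and write $(U_i,V_i)$ for the $i$th copy of $(X_A,X_{A^c})$. Let $\Pi$ consist of the messages of the encoders in $A$, the feedback, and $\hat F$. This is the transcript of a deterministic protocol between a party holding $U^n$ and a party holding $V^n$. Hence each event $\{\Pi=\pi\}$ is a product set, and
$$H(\Pi|U^n)=o(n),\qquad H(\Pi|V^n)\le nR_A+o(n). \tag{2}$$

Let $W_i=(\Pi,U_{i+1}^n,V^{i-1})$, and split the sum as $S_i^-+f(U_i,V_i)+S_i^+$, where $S_i^-$ and $S_i^+$ collect the terms before and after $i$. By the product property, $U^{i-1}$ and $V_{i+1}^n$ are independent given $(W_i,U_i,V_i)$. The conditional law of the first depends only on $(W_i,U_i)$, and that of the second only on $(W_i,V_i)$. The same statements hold for $S_i^-$ and $S_i^+$.

Let $g_i(W_i,U_i)$ and $h_i(W_i,V_i)$ be conditional modes of $S_i^-$ and $S_i^+$, defined arbitrarily on null events. An atom of a sum of two independent variables is no larger than the largest atom of either summand. Each mode is therefore correct with probability at least $1-\varepsilon_n$. It follows that
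$$f(U_i,V_i)+h_i(W_i,V_i)=\hat F-g_i(W_i,U_i) \tag{3}$$
with probability at least $1-3\varepsilon_n$.

Put $\delta_i=I(V_i\wedge W_i|U_i)$. Since the source is memoryless,
$$\sum_i\delta_i\le\sum_iI(V_i\wedge\Pi|U^n,V^{i-1})\le H(\Pi|U^n)=o(n).$$
Replace $V_i$ by a fresh sample from its conditional law given $U_i$. By Pinsker's inequality, the failure probability of (3) increases by at most $\sqrt{\delta_i}$.

Let $p_*=\min_{x\in\mathcal S}P(x)$. Except with probability $(3\varepsilon_n+\sqrt{\delta_i})/p_*$, the symbol $a=U_i$ thus has the property that
$$b\mapsto f(a,b)+h_i(W_i,b)\quad\text{is constant on }\{b:(a,b)\in\mathcal S\}.$$
Since $f$ is separating, at most one $a\in\mathcal S_A$ has this property. Fano's inequality and concavity give $\sum_iH(U_i|W_i)=o(n)$. With (2),
$$n(H-H_{A^c})\le H(\Pi|V^n)+\sum_iH(U_i|W_i)\le nR_A+o(n).\qquad∎$$

*Direct part.* Let $R\in\mathcal R_{\rm CO}$ and $\sigma=H-R_{\mathcal L}$. If $\sigma\le0$, use SW coding. Otherwise fix $0<\epsilon<\sigma$. Let $\ell$ be the least integer with $\ell2^{\ell(\sigma-\epsilon)}\ge n$, and let $m=\lfloor n/\ell\rfloor$. Then
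$$\ell=\Theta(\log n),\qquad \ell(\sigma-\epsilon)-O(1)\le\log m\le\ell(\sigma-\epsilon). \tag{4}$$
Fewer than $\ell$ samples are left over. They are sent uncoded, and we ignore them below.

Row $j$ is $\mathbf X(j)=(\mathbf X_1(j),\dots,\mathbf X_L(j))$ and consists of $\ell$ samples. Let $D_k$ be the multiset of the entries $\mathbf X_k(1),\dots,\mathbf X_k(m)$.

**Lemma 1.** For every $R\in\mathcal R_{\rm CO}$ with $\sigma>0$, the decoder can recover $(D_1,\dots,D_L)$ with high probability at rates $R_k+3\epsilon$, without feedback.

The proof is in Appendix A. It remains to reassemble the rows when $\sigma\le\sigma^*$.

A *knot* of size $t\ge2$ is a set $J$ of $t$ row numbers, together with permutations $\pi_1=\mathrm{id},\pi_2,\dots,\pi_L$ of $J$ that generate a transitive group. Its *new rows* are
$$\mathbf X^\pi(j)=\big(\mathbf X_1(\pi_1j),\dots,\mathbf X_L(\pi_Lj)\big),\qquad j\in J.$$
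The knot is *confusing* if
$$\prod_{j\in J}P^\ell(\mathbf X^\pi(j))\ge\prod_{j\in J}P^\ell(\mathbf X(j)).$$
There are at most $m^t(t!)^{L-2}$ knots of size $t$.

Up to the order of its rows, every table with the multisets $D_k$ is obtained from the true table by applying disjoint knots. So if such a table has a wrong multiset of rows and is at least as likely as the true table, one of its knots is confusing.

**Lemma 2.** A fixed knot of size $t$ is confusing with probability at most $2^{-\ell t\Gamma}$.

The proof is in Appendix B.

First suppose that $\sigma\le\Gamma/(L-1)$. The decoder chooses a most likely table with the given multisets. By (4) and Lemma 2, the probability that reassembly fails is at most
$$\sum_{t\ge2}m^{t(L-1)}2^{-\ell t\Gamma}\le\sum_{t\ge2}2^{-\ell t\epsilon}\to0.$$

For the other case, call an element of $\mathcal X^\ell$ *plausible* if its type $Q$ satisfies $D(Q\|P)<\sigma$. Call an index tuple $(j_1,\dots,j_L)$ plausible if $(\mathbf X_1(j_1),\dots,\mathbf X_L(j_L))$ is plausible.

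A *chain* of length $h$ consists of a row number $j_0$ and index tuples $e_1,\dots,e_h$ with the following property. If $J_{i-1}$ is the set consisting of $j_0$ and all indices in $e_1,\dots,e_{i-1}$, then $e_i$ has an index in $J_{i-1}$ and an index outside it. A chain is plausible if all its tuples are.

**Lemma 3.** Suppose that $\sigma\le K$. With high probability, all true rows are plausible. For fixed $h$, the expected number of plausible chains of length $h$ is at most $m2^{-\ell(h\epsilon-o(1))}$.

*Proof.* By the method of types, some true row is implausible with probability at most $m(\ell+1)^{|\mathcal X|}2^{-\ell\sigma}$, which tends to zero.

For the second claim, fix $j_0,e_1,\dots,e_{i-1}$ and condition on the rows in $J_{i-1}$. To specify $e_i$, choose:

- the cut $A$ of coordinates whose indices lie in $J_{i-1}$;
- the indices in those coordinates;
- the partition $\mathcal P$ of $A^c$ that records which new indices coincide;
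- the new indices.

The first three choices can be made in a bounded number of ways, and the last in at most $m^{|\mathcal P|}$ ways.

The new rows are independent of the conditioned rows. Hence the resulting tuple has type $Q$ with conditional probability at most $2^{-\ell D(Q\|Q_A\times\prod_EP_E)}$. If $D(Q\|P)<\sigma\le K$, the definition of $K$ bounds this by $2^{-\ell|\mathcal P|\sigma}$. By (4), the conditional expected number of plausible choices of $e_i$ is at most $2^{-\ell(\epsilon-o(1))}$. Iterate over $i$ and sum over $j_0$. ∎

Now suppose that $\sigma\le\min\{K,\Gamma\}$. Among the tables with the given multisets and only plausible rows, the decoder chooses a most likely one. Fix an integer $h>\sigma/\epsilon$. By Lemma 3, with high probability the true table is a candidate and no plausible chain has length $h$. On this event, an error requires a confusing knot whose new rows are all plausible.

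Such a knot has size at most $hL$. Indeed, by transitivity, every nonempty proper subset of $J$ contains some $j$ with $\pi_kj$ outside that subset for some $k$. In a larger knot, we could use this fact $h$ times to build a plausible chain from its new rows.

By Lemma 2, the probability of a confusing knot of size at most $hL$ is at most
$$\sum_{t=2}^{hL}m^t(t!)^{L-2}2^{-\ell t\Gamma}=O(2^{-2\ell\epsilon}).$$
So the decoder recovers the multiset of rows, and hence the joint type, with high probability. Letting $\epsilon\downarrow0$ completes the proof. ∎

## V. Results with Vanishing Feedback

### A. Coding Theorem

For $L=2$, write the source as $(X,Y)$ and delete symbols of probability zero. Define
$$\lambda(x,y)=\frac{P(x,y)}{P_X(x)P_Y(y)},\qquad\beta=\max_{x,y}\lambda(x,y),$$
$$T_\theta(x,y)=\sqrt{P_X(x)P_Y(y)}\,\lambda(x,y)^\theta\qquad(0<\theta\le1).$$
The largest singular value of $T_1$ is one, and the second is the maximal correlation $\rho$. Write $I=I(X\wedge Y)$.

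**Theorem 3.** Let $f$ be separating. Then $\mathcal R_{\rm fb}(f)=\mathcal R_{\rm CO}$ in each of the following cases:

1. The source is quasi-uniform, with any $L\ge2$.
2. $L=2$ and $\rho\le1/(16\beta^{3/2})$.

At each interior point of the region, a bounded number of rounds and $O(n^{1-\delta})$ feedback bits suffice, for some $\delta>0$.

For two encoders, the region in Theorem 3 is
$$R_1\ge H(X|Y),\qquad R_2\ge H(Y|X).$$
Each encoder can thus use the rate it would need if the other sequence were given to the decoder.

**Example 4.** Case 2 covers a neighborhood of every positive product distribution. It also covers sources whose mutual information is not small. For a prime $q>2048$ and $0<a<1$, let
$$P(x,y)=q^{-2}\Big(1+a\Big(\frac{x-y}q\Big)\Big),$$
where the inner bracket is the Legendre symbol. Then $\beta<2$ and $\rho=a/\sqrt q$. The theorem applies to this source and to all sufficiently small perturbations of it.

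**Example 5.** For the card game with two players and $q\ge4$ cards, Case 1 gives the sum rate $2\log(q-1)$ for the joint type. Here
$$\Gamma=C-\tfrac12\log\big(1+(q-1)^{-3}\big).$$
By Theorem 1, removing the feedback costs at most $\frac12\log(1+(q-1)^{-3})$ bits per round.

### B. Proof of Theorem 3

The converse is part of Theorem 1. For the direct part, we use the rows defined in (4) and first deliver the multisets by Lemma 1.

Each encoder sorts its entries, breaking ties by row number, so the decoder can name an entry by its rank. Asking for the row number of a given rank, or the rank at a given row number, takes $O(\log m)$ bits in each direction.

In both cases we will use a bounded number of rounds and, with high probability, at most $m2^{-c\ell}$ questions for some $c>0$. Lists of questions are padded to this length, and an overflow counts as an error. By (4), the extra communication is $O(n^{1-\delta})$ bits.

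*Case 1.* Here $\sigma\le C\le K$, so Lemma 3 applies. The decoder marks every entry that lies in more than one plausible tuple, and asks for its row number.

Suppose that all true rows are plausible. Then an unmarked entry lies in exactly one plausible tuple, which is its true row. Rows consisting entirely of marked entries are assembled from the answers.

Every marked entry lies in a plausible tuple whose indices are not all equal. By Lemma 3 with $h=1$, the expected number of such tuples is at most $m2^{-\ell(\epsilon-o(1))}$. Markov's inequality gives the required bound on the number of questions.

*Case 2.* If $I=0$, use SW coding. Otherwise it suffices to treat $R=(H(X|Y),H(Y|X))$, for which $\sigma=I$. The assumption on $\rho$ enters only through the next lemma, proved in Appendix C.

**Lemma 4.** If $\rho\le1/(16\beta^{3/2})$, then for every integer $t\ge2$ there is $\theta\in(0,1)$ such that
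$$\operatorname{tr}\big[(T_1^{\mathsf T}T_\theta)^t\big]\le2^{-(1-\theta)(t-1)I}.$$

Extend $\lambda$ to blocks by taking products. For blocks $\mathbf a_1,\mathbf b_1,\dots,\mathbf a_t,\mathbf b_t$, with indices taken cyclically, put
$$\Lambda=\prod_i\lambda(\mathbf a_i,\mathbf b_i),\qquad\Lambda'=\prod_i\lambda(\mathbf a_i,\mathbf b_{i+1}),\qquad\tau_t=2^{\ell(t-1)I}.$$
Let $\mathbb E_0$ denote expectation when all blocks are independent and have their marginal laws. Expanding the trace in Lemma 4 gives $\mathbb E_0[\Lambda\Lambda'^{\,\theta}]\le\tau_t^{\theta-1}$. Consequently,
$$\mathbb E_0\big[\Lambda\,\mathbf 1[\Lambda'\ge\tau_t]\big]\le\tau_t^{-1},\qquad\mathbb E_0\big[\Lambda\Lambda'\,\mathbf 1[\Lambda'<\tau_t]\big]\le1. \tag{5}$$

*The protocol.* Fix an integer $h>2I/\epsilon$. A pair of entries, one from each encoder, is *strong* if its $\lambda$ is at least $2^{\ell(I-\epsilon/2)}$. A strong pair is *tentative* if it shares no entry with another strong pair. A sequence of $t$ distinct tentative pairs $(\mathbf a_i,\mathbf b_i)$, with $2\le t\le h$, is *suspicious* if $\Lambda'\ge\tau_t$.

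The decoder proceeds as follows.

1. Mark every entry that lies in no tentative pair.
2. Choose a maximal family of disjoint suspicious sequences, and mark their entries.
3. For each newly marked entry, ask for its row number and then for the other entry of that row. Mark the tentative partners of both entries. Perform this step $h$ times.
4. Accept the tentative pairs that remain.

*The structure of errors.* Draw an arc $j\to j'$ when $(\mathbf X(j),\mathbf Y(j'))$ is tentative. All in-degrees and out-degrees are at most one. The components are therefore loops, paths (possibly single vertices), and cycles of length at least two. Loops are correct pairs.

By Markov's inequality, a fixed block and an independent block from the other source are strong with probability at most $2^{-\ell(I-\epsilon/2)}$. Thus the expected number of paths through $h+1$ distinct rows is at most $m2^{-\ell h\epsilon/2}\to0$. With high probability, every component has at most $h$ rows.

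On this event, Step 3 resolves every component that contains a marked entry. Every path contains one, by Step 1. So an error requires an unmarked cycle of length $t$ with $2\le t\le h$.

Order the tentative pairs of such a cycle so that $(\mathbf a_i,\mathbf b_{i+1})$ are the true pairs. Then $\Lambda\ge2^{\ell t(I-\epsilon/2)}$, and maximality in Step 2 gives $\Lambda'<\tau_t$. For fixed row numbers, the true law of these blocks has density $\Lambda'$ with respect to the independent law. By (5), the expected number of such cycles is at most
$$m^t\,2^{-\ell t(I-\epsilon/2)}\,\mathbb E_0\big[\Lambda\Lambda'\,\mathbf 1[\Lambda'<\tau_t]\big]\le2^{-\ell t\epsilon/2}.$$
Hence all rows are recovered with high probability.

*The number of questions.* By Hoeffding's inequality, the expected number of true pairs that are not strong is at most $m2^{-c'\ell}$ for some $c'>0$. The expected number of false strong pairs is at most $m2^{-\ell\epsilon/2}$. Together these bound the marks in Step 1, up to a constant factor.

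In Step 2 the chosen sequences are disjoint. So those containing a false pair are no more numerous than the false strong pairs. By (5), the expected number of suspicious sequences consisting of $t$ true pairs is at most
$$m^t\tau_t^{-1}\le m2^{-\ell(t-1)\epsilon}.$$
Step 3 multiplies the number of marks by a constant depending on $h$. Markov's inequality gives the required bound. Letting $\epsilon\downarrow0$ completes both cases. ∎

## VI. Conclusion

We determined the rate region for exact computing of separating sums, without feedback, for quasi-uniform sources with $C\le\Gamma$. With vanishing feedback, we determined it for all quasi-uniform sources and for two-terminal sources with $\rho\le1/(16\beta^{3/2})$. In each case the answer is the omniscience region.

This answers the sum-rate question of [3] only in part. Theorem 2 covers no dependent positive source, and it does not cover the two-player card game. The region for two encoders without feedback is still unknown in general.

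Theorem 3 does restrict how that problem can be solved. For the sources it covers, a converse stronger than the cut-set bound would have to fail once a sublinear number of feedback bits is allowed. The argument of [3], as extended in Section IV, tolerates such feedback, so a different kind of argument would be needed.

## Appendix A: Proof of Lemma 1

Choose $\gamma>0$ with $(L+\log|\mathcal X|)\gamma\le\epsilon$. Let $\mathcal T$ be the set of rows $\mathbf x$ satisfying
$$\big|-\log P_E^\ell(\mathbf x_E)-\ell H_E\big|\le\ell\gamma\qquad\text{for all nonempty }E\subseteq\mathcal L.$$
Then $|\mathcal T|\le2^{\ell(H+\gamma)}$. Call a tuple of multisets $(d_1,\dots,d_L)$ *admissible* if it arises from a table of $m$ rows, at most $\gamma m$ of which lie outside $\mathcal T$. The true tuple is admissible with high probability.

For nonempty $A\subseteq\mathcal L$, let $N_A$ count the admissible tuples with $d_k=D_k$ for all $k\notin A$. We claim that, with high probability,
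$$N_A\le2^{n(R_A+2\epsilon+o(1))}. \tag{6}$$

For $A=\mathcal L$, count multisets of rows:
$$N_{\mathcal L}\le\binom{|\mathcal T|+m}m\big(|\mathcal X|^\ell+1\big)^{\gamma m}\le\Big(\frac{2e\,2^{\ell(H+\gamma)}}m\Big)^m\big(|\mathcal X|^\ell+1\big)^{\gamma m}.$$
Here we used $m\le2^{\ell H}$. Now (4) and $H-\sigma=R_{\mathcal L}$ give (6).

Let $A$ be a cut, put $B=A^c$, and fix $b\in B$. Let $M_j$ count the rows $\mathbf x\in\mathcal T$ with $\mathbf x_b=\mathbf X_b(j)$ and $\mathbf x_k\in D_k$ for every $k\in B$.

Consider indices $(j_k)_{k\in B}$ with $j_b=j$, and let $\mathcal P$ be the partition of $B$ according to equal indices. There are at most $m^{|\mathcal P|-1}$ choices with a given $\mathcal P$. For each choice, the expected number of $\mathbf x\in\mathcal T$ with $\mathbf x_k=\mathbf X_k(j_k)$ for all $k\in B$ is
$$\sum_{\mathbf x\in\mathcal T}\prod_{E\in\mathcal P}P_E^\ell(\mathbf x_E)\le2^{\ell(H-\sum_EH_E+L\gamma)}.$$
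By (1),
$$(|\mathcal P|-1)\sigma+H-\sum_EH_E\le R_A.$$
Therefore $\mathbb EM_j\le L^L2^{\ell(R_A+L\gamma)}$. With probability at least $1-1/\ell$, the average $\bar M$ of the $M_j$ is at most $\ell$ times this bound.

A table that gives a tuple counted by $N_A$ can be ordered so that its $b$th column is the true one. Specify which of its rows lie outside $\mathcal T$, then those rows, and then the others. The arithmetic–geometric mean inequality gives
$$N_A\le2^m|\mathcal X|^{\gamma n}\prod_j(1+M_j)\le2^m|\mathcal X|^{\gamma n}(1+\bar M)^m.$$
This proves (6).

Finally, assign the possible multisets of encoder $k$ independently and uniformly to $\lceil2^{n(R_k+3\epsilon)}\rceil$ bins. The decoder seeks the unique admissible tuple with the received bin indices. A tuple differing from the truth exactly on $A$ has those indices with probability at most $2^{-n(R_A+3\epsilon)}$. By (6), the average error probability vanishes, so some deterministic assignment works. ∎

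## Appendix B: Proof of Lemma 2

Markov's inequality for the square root of the likelihood ratio bounds the probability by $w^\ell$, where
$$w=\sum_{(x(j))_{j\in J}\in\mathcal X^J}\ \prod_{j\in J}\sqrt{P(x(j))}\,\sqrt{P(x^\pi(j))}.$$

Form a bipartite multigraph whose vertices are the $t$ old rows and the $t$ new rows. Join new row $j$ to old row $\pi_kj$ by an edge of color $k$. Each edge carries one summation variable in $w$, and each vertex carries the factor $\sqrt P$ evaluated at its $L$ edge variables.

The graph is connected and $L$-regular, and it has no cut vertex. Otherwise, some component left after deleting that vertex would be joined to it by $e$ edges, with $0<e<L$. Counting the edges of this component from its two sides would show that $L$ divides $e$.

We use the $st$-numbering theorem [18]: the vertices of a 2-connected graph can be ordered so that each vertex other than the first and last has both an earlier and a later neighbor. Take such an order $v_1,\dots,v_{2t}$.

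Let $\zeta=2^{-\Gamma/2}$. By the definition of $\Gamma$, every cut $A$ satisfies
$$\|Z_A^{\mathsf T}Z_A\|_F\le\zeta^2,\qquad\|Z_A\|\le\zeta.$$

Multiply the factors at $v_1,\dots,v_i$ and sum over the variables on edges between these vertices. The result is an array $F_i$ indexed by the variables on the outgoing edges.

For $1<i<2t$, the colors of the edges from $v_i$ to earlier vertices form a cut $A_i$. The array $F_i$ is obtained from $F_{i-1}$ by applying $Z_{A_i}^{\mathsf T}$ to those variables and the identity to the others. Hence, in Euclidean norm,
$$\|F_i\|_2\le\zeta\|F_{i-1}\|_2.$$
Also $F_2=Z_{A_2}^{\mathsf T}Z_{A_2}$, so $\|F_2\|_2\le\zeta^2$. It follows that $\|F_{2t-2}\|_2\le\zeta^{2t-2}$.

In the same way, the last two vertices give an array $G$ with $\|G\|_2\le\zeta^2$. By the Cauchy–Schwarz inequality,
$$w=\langle F_{2t-2},G\rangle\le\zeta^{2t}=2^{-t\Gamma}.\qquad∎$$

## Appendix C: Proof of Lemma 4

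Expectations in this appendix are under $P_X\times P_Y$. Put $\iota=I\ln2$ and $\chi^2=\mathbb E(\lambda-1)^2$. On $[0,\beta]$ we have $z\ln z-z+1\ge(z-1)^2/(2\beta)$. Together with $\lambda\le\beta$, this gives
$$\chi^2\le2\beta\iota,\qquad\chi^2\le\beta,\qquad\iota\le\ln\beta.$$
Set $\kappa=1/(16\beta^2t)$ and $\theta=1-\kappa$.

We first bound $\|T_\theta\|$. Apply the inequality $\sqrt z\,|\ln z|\le|z-1|$ to $z$ and to $\sqrt z$. For $\xi\in[1/2,1]$ and $0<z\le\beta$, it yields
$$z^\xi|\ln z|\le\sqrt\beta\,|z-1|,\qquad z^\xi\ln^2z\le4(z-1)^2.$$
Taylor's theorem in the exponent now gives
$$d:=\|T_1-T_\theta\|_F\le\kappa\sqrt\beta\,\chi\le\frac1{32},$$
$$1-d\le c:=\mathbb E\lambda^\theta\le1-\kappa\iota+2\kappa^2\chi^2.$$

Let $u=\sqrt{P_X}$ and $v=\sqrt{P_Y}$. Then $T_1=uv^{\mathsf T}+N$, where $Nv=0$, $N^{\mathsf T}u=0$ and $\|N\|=\rho$. Decompose $T_\theta$ along $u$, $v$ and their orthogonal complements. The norms of its four blocks are bounded by the entries of
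$$\begin{pmatrix}c&d\\d&\rho+d\end{pmatrix}.$$
Since $c-\rho-d\ge1/2$, this matrix has norm at most $c+2d^2$. Therefore
$$\|T_\theta\|\le1-\kappa\iota+8\beta^2\kappa^2\iota=1-\kappa\iota\Big(1-\frac1{2t}\Big). \tag{7}$$

The matrix $T_1^{\mathsf T}T_\theta$ has norm at most $\|T_\theta\|$. It differs by a matrix of rank one from
$$N^{\mathsf T}T_\theta=N^{\mathsf T}(T_\theta-uv^{\mathsf T}).$$
The latter has operator norm at most $\rho$. Its Frobenius norm is at most $\rho\chi$, because $|\lambda^\theta-1|\le|\lambda-1|$.

The trace of a $t$th power is at most the sum of the $t$th powers of the singular values. By (7) and the interlacing of singular values under a rank-one perturbation,
$$\operatorname{tr}\big[(T_1^{\mathsf T}T_\theta)^t\big]\le e^{-\kappa\iota(t-1/2)}+\rho^t\chi^2.$$

Finally, $t\rho^t\le2\rho^2\le1/(128\beta^3)$, so $\rho^t\chi^2\le\kappa\iota/4$. Since $\kappa\iota t\le1/16$,
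$$e^{-\kappa\iota(t-1)}-e^{-\kappa\iota(t-1/2)}\ge\frac{\kappa\iota}2e^{-\kappa\iota t}\ge\frac{\kappa\iota}4.$$
Hence the trace is at most $e^{-\kappa\iota(t-1)}=2^{-(1-\theta)(t-1)I}$. ∎

## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[2] R. Ahlswede and I. Csiszár, "To get a bit of information may be as hard as to get full information," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[3] S. Kuzuoka and S. Watanabe, "Distributed computing for functions with certain structures," arXiv preprint, Feb. 2016.

[4] T. S. Han and K. Kobayashi, "A dichotomy of functions F(X,Y) of correlated sources (X,Y) from the viewpoint of the achievable rate region," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[5] S. Watanabe, "A classification of functions in multiterminal distributed computing," arXiv:1712.02985.

[6] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

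[7] M. El Gamal and L. Lai, "Are Slepian–Wolf rates necessary for distributed parameter estimation?" arXiv:1508.02765.

[8] Y. Tsujino and S. Watanabe, "The condition for structured coding to improve random coding in the binary modulo-sum problem," arXiv:2606.25570.

[9] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[10] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[11] L. R. Varshney and V. K. Goyal, "Benefiting from disorder: Source coding for unordered data," arXiv:0708.2310.

[12] D. Cullina, P. Mittal and N. Kiyavash, "Fundamental limits of database alignment," arXiv:1805.03829.

[13] F. Shirani, S. Garg and E. Erkip, "A concentration of measure approach to database de-anonymization," arXiv:1901.07655.

[14] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892.

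[15] N. Ma and P. Ishwar, "Distributed source coding for interactive function computation," arXiv:0801.0756.

[16] B. Barak, M. Braverman, X. Chen and A. Rao, "How to compress interactive communication," in *Proc. ACM STOC*, 2010.

[17] T. H. Chan, "A combinatorial approach to information inequalities," *Commun. Inf. Syst.*, vol. 1, 2001.

[18] A. Lempel, S. Even and I. Cederbaum, "An algorithm for planarity testing of graphs," in *Theory of Graphs (International Symposium, Rome, 1966)*, Gordon and Breach, 1967.
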